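# DP-Smooth: A Smoothing Method to Attain the Exact Minimax Risk in Privacy-Preserving Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax error of differentially private (DP) density estimation is known up to constant factors. We determine it up to a factor $1+o(1)$ in the two settings where the non-private constant is classical. For Sobolev densities and squared error, we obtain the analogue of Pinsker's constant under concentrated DP, and we attain it without knowing the smoothness. For Hölder densities and uniform error, we obtain the analogue of Korostelev's constant under pure DP. Both results hold in every fixed dimension, and they cover the whole transition from negligible to dominant privacy cost. The optimal estimators inject independent noise and then smooth it with a linear filter. Our lower bounds show that no private algorithm does better to first order.

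## 1 Introduction

A density estimate is one of the most common summaries of sensitive data, and it can reveal the individual records behind it. Differential privacy (DP) [8] prevents this by requiring that the output distribution barely change when one record changes. Rényi DP (RDP) [18] and zero-concentrated DP (zCDP) [4] are variants suited to Gaussian noise.

Privacy has a price. For $s$-smooth densities in dimension $d$, $\rho$-zCDP adds a term of order $(\rho n^2)^{-s/(s+d)}$ to the squared error [16, 17]. Many different mechanisms reach this order, so it does not tell us which one to use. Without privacy, the corresponding question is settled by the exact constants of Pinsker [21, 10] and Korostelev [14, 15]. This suggests the following problem:

*What is the exact asymptotic minimax risk of private density estimation, and which mechanism attains it?*

We solve it using the idea behind DP-LSSGD of Wang, Gu, Boedihardjo, Barekat and Osher [22]. They pass a noisy gradient through a circulant smoothing operator. This step costs no privacy, and the remaining noise is governed by the trace of the operator and the trace of its square. We show that in density estimation the same step, with a suitable operator, cannot be improved.

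### 1.1 Our Contributions

- For Sobolev classes under zCDP, we prove that the minimax squared error is asymptotically
$$\min_{\mathbf S}\Big\{\text{worst-case squared bias of }\mathbf S+\frac{\operatorname{Tr}\mathbf S^2}{n}+\frac{(\operatorname{Tr}\mathbf S)^2}{2\rho n^2}\Big\},$$
where $\mathbf S$ ranges over smoothing filters. This formula applies when a record may be deleted. When a record may be replaced, a weighted trace takes the place of $\operatorname{Tr}\mathbf S$.
- We give a single private estimator that attains this risk, including the constant, on every Sobolev ball.
- For Hölder classes of order at most one under pure DP, we find the exact minimax uniform error. Privacy is asymptotically free above an explicit threshold on $\epsilon$, and not below it.

Table 1 shows the results when the privacy cost dominates. Here $v_d$ is the volume of the unit ball, and $R$ and $L$ are the radii of the classes.

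**Table 1.** Minimax risk in the high-privacy regime, under deletion of a record.

| Class | DP | Measurement | Risk | Reference |
|---|---|---|---|---|
| Sobolev | $\rho$-zCDP | squared $L_2$ | $\Theta\big((\rho n^2)^{-\frac{s}{s+d}}\big)$ | [16, 17] |
| Sobolev | $\rho$-zCDP | squared $L_2$ | $\sim\frac{s+d}{d}R^{\frac{2d}{s+d}}\Big(\frac{v_d^2\,sd}{2(s+d)^2\rho n^2}\Big)^{\frac{s}{s+d}}$ | **This work** |
| Hölder | $\epsilon$-DP | $L_\infty$ | $\sim L^{\frac{d}{s+d}}\Big(\frac{d\log(n\epsilon)}{s\,v_d\,n\epsilon}\Big)^{\frac{s}{s+d}}$ | **This work** |

### 1.2 Related Work

Wasserman and Zhou [23] analyzed noisy histograms and orthogonal series estimators. Barber and Duchi [2] proved minimax lower bounds. The closest results to ours are those of Lalanne, Garivier and Gribonval [17] and of Lalanne and Gadat [16]. They obtained the rates under zCDP, and [16] adapts to unknown smoothness with a logarithmic loss. Exact constants are known for locally private estimation on a finite alphabet [24] and for Sobolev classes under a storage constraint [25]. We are not aware of earlier exact constants for these smoothness classes under DP.

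Without privacy, Pinsker's theorem [21] was extended to densities in [10] and made adaptive in [9]. Its proof by the van Trees inequality appears in [3]. The uniform-norm constant is due to Korostelev [14]; see also [7, 15].

Several of our ingredients have precedents. Laplacian smoothing comes from [20], and denoising of the Gaussian mechanism was studied in [1, 22]. Using the smoothing kernel as the noise covariance is due to Hall, Rinaldo and Wasserman [12], and a similar allocation over frequencies appears in [11]. Our squared-error lower bound builds on score attacks [5] and on the $\chi^2$ argument of [19] for unbiased mechanisms. We apply that argument to the algorithm's internal randomness alone, which makes the bias, the sampling error and the privacy error add without loss. In the uniform norm we use clipped statistics and a split into sampling and privacy costs, as in private simple testing [6], together with a refinement of packing arguments [13].

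### 1.3 Notation

We work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with Euclidean distance $|x-y|$. The functions
$$\varphi_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x),\qquad k\in\mathbb Z^d,$$
form an orthonormal basis and satisfy $\varphi_k^2+\varphi_{-k}^2=2$. For a density $f$, put $\theta_k=\int f\varphi_k$. Sums over frequencies exclude $k=0$. Limits are taken as $n\to\infty$ with $d,s,R,L$ fixed, while the privacy parameters may depend on $n$. We write $a\sim b$ if $a/b\to1$. Constants $c,C$ depend only on the fixed parameters, and $c_\eta,C_\eta$ may also depend on $\eta$.

### 1.4 Organization

Section 2 describes the problem and the estimators. Section 3 states their guarantees and the matching lower bounds. Section 4 compares constants, and Section 5 concludes. Proofs are in the appendices.

## 2 Problem Setup and Algorithm

### 2.1 Density Estimation by Linear Smoothing

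The dataset $X=(X_1,\dots,X_n)$ consists of independent draws from a density $f$ on $\mathbb T^d$. We consider the classes of densities
$$\mathcal W(s,R)=\Big\{f:\sum_k|k|^{2s}\theta_k^2\le R^2\Big\},\qquad s>0,$$
$$\mathcal H(s,L)=\big\{f:|f(x)-f(y)|\le L|x-y|^s\big\},\qquad 0<s\le1.$$

A *filter* is a finitely supported sequence with $m_k=m_{-k}\in[0,1]$. It defines the smoothing operator $\varphi_k\mapsto m_k\varphi_k$. As in [22], but without normalization, we denote its two traces by
$$\gamma(m)=\sum_km_k,\qquad\beta(m)=\sum_km_k^2 .$$
Pinsker's filter is $m^{s,K}_k=(1-(|k|/K)^s)_+$.

### 2.2 DP-Smooth

Exact constants depend on which datasets count as adjacent, so we treat both usual conventions.

- Under **replacement**, adjacent datasets differ in one position.
- Under **deletion**, a position may hold a null record $\perp$. Adjacent datasets differ in one position, where one of them holds $\perp$. We set $\varphi_k(\perp)=0$.

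**Squared error.** Under deletion, put $c_k=1$ and $\Gamma(m)=\gamma(m)$. Under replacement, define for a probability measure $\mu$ on $\mathbb T^d$
$$c_k(\mu)^2=\int\big(2-2\cos(2\pi k\cdot t)\big)\,d\mu(t),\qquad\Gamma(m)=\max_\mu\sum_km_kc_k(\mu),\tag{1}$$
and let $c_k=c_k(\mu)$ at a maximizer of this concave program. In both cases $\Gamma(m)=\sum m_kc_k$ and $\gamma(m)\le\Gamma(m)\le2\gamma(m)$. Algorithm 1 applies part of the smoothing before the noise and the rest after it.

> **Algorithm 1: DP-Smooth for squared error**
>
> **Input:** a dataset $X$, a filter $m$, a budget $\rho$.
>
> 1. For each $k$ with $m_k>0$, compute $\bar\theta_k=\frac1n\sum_i\varphi_k(X_i)$.
> 2. Set $y_k=\sqrt{m_k/c_k}\,\bar\theta_k+\mathcal N(0,\nu^2)$ independently, where $\nu^2=\Gamma(m)/(2\rho n^2)$.
> 3. **Return** $\hat f=1+\sum_k\sqrt{m_kc_k}\,y_k\varphi_k$.

**Uniform error.** Put $\epsilon_0=\epsilon$ under deletion and $\epsilon_0=\epsilon/2$ under replacement. Let $B$ solve $\int_{\mathbb T^d}(B-L|x|^s)_+dx=1$. Every $f\in\mathcal H(s,L)$ satisfies $f(y)\ge(f(x)-L|x-y|^s)_+$, and hence $f\le B$. For $u\ge0$, define the Huber function
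$$H(u)=\frac{u^2-(u-B\epsilon_0)_+^2}{2B}.$$
Let $a_n$ be the unique solution $a\in(0,1)$ of
$$n\int_{\mathbb R^d}H\big((a-L|x|^s)_+\big)\,dx=\frac ds\log\frac1a .\tag{2}$$
Denote the common value of the two sides by $\Lambda$, and set $h=(a_n/L)^{1/s}$.

> **Algorithm 2: DP-Smooth for uniform error**
>
> **Input:** a dataset $X$, parameters $s,L$, a budget $\epsilon$.
>
> 1. Partition $\mathbb T^d$ into cubes $C_z$ of side $\omega=1/\lceil\Lambda^{1/(2d)}/h\rceil$, centered at $z\in\omega\mathbb Z^d/\mathbb Z^d$.
> 2. Let $Y_z$ be the number of records in $C_z$ plus independent Laplace noise of scale $1/\epsilon_0$.
> 3. Put $\zeta=L(\sqrt d\,\omega)^s$, $\;g_z=(a_n+\zeta-L|z|^s)_+$ and $w_z=\min(g_z/B,\epsilon_0)$.
> 4. **Return** $\hat f$, equal on $C_{z'}$ to $\sum_zw_zY_{z'+z}\big/\big(n\omega^d\sum_zw_z\big)$.

## 3 Main Theory

**Definition 1** ([8, 18, 4]). A mechanism $\mathcal M$ is *$(\epsilon,\delta)$-DP* if $\mathbb P[\mathcal M(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal M(S')\in E]+\delta$ for all adjacent $S,S'$ and all events $E$. It is *$(\alpha,r)$-RDP* if the Rényi divergence satisfies $D_\alpha(\mathcal M(S)\|\mathcal M(S'))\le r$ for all adjacent $S,S'$. It is *$\rho$-zCDP* if it is $(\alpha,\alpha\rho)$-RDP for every $\alpha>1$.

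All four theorems hold under either adjacency convention.

**Theorem 1 (Privacy Guarantee).** Algorithm 1 is $\rho$-zCDP, and Algorithm 2 is $(\epsilon,0)$-DP.

**Theorem 2 (Utility Guarantee for squared error).** Suppose $\rho n^2\to\infty$, and let
$$V_n=\min_{K>0}\Big\{R^2K^{-2s}+\frac{\beta(m^{s,K})}{n}+\frac{\Gamma(m^{s,K})^2}{2\rho n^2}\Big\}.\tag{3}$$
With the minimizing filter, Algorithm 1 satisfies $\mathbb E\|\hat f-f\|_2^2\le V_n$ for all $f\in\mathcal W(s,R)$. Conversely, every $(2,2\rho)$-RDP estimator satisfies
$$\sup_{f\in\mathcal W(s,R)}\mathbb E\|\hat f-f\|_2^2\ge(1-o(1))V_n .$$
In particular, the minimax risk under $\rho$-zCDP is asymptotic to $V_n$.

**Proposition 1.** Let $\gamma_{s,d}=\frac{v_ds}{s+d}$ and $\beta_{s,d}=\frac{2v_ds^2}{(s+d)(2s+d)}$. Under deletion,
$$V_n\sim\min_{K>0}\Big\{R^2K^{-2s}+\frac{\beta_{s,d}K^d}{n}+\frac{\gamma_{s,d}^2K^{2d}}{2\rho n^2}\Big\}.$$
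If $\rho=o(n^{-2s/(2s+d)})$, this is the expression in Table 1. Under replacement with $d=1$ and $s\le1$, the same statements hold with $\rho/2$ in place of $\rho$.

Algorithm 1 needs its filter before it adds noise. Nevertheless, the filter can be learned privately at no first-order cost.

**Theorem 3 (Utility Guarantee for unknown smoothness).** Suppose $\rho n^2\ge n^{c_0}$ for some constant $c_0>0$. There is a $\rho$-zCDP estimator, not depending on $s$ or $R$, such that for every fixed $s,R>0$,
$$\sup_{f\in\mathcal W(s,R)}\mathbb E\|\hat f-f\|_2^2\le(1+o(1))V_n .$$

In the uniform norm, it is optimal to do all the smoothing after the noise.

**Theorem 4 (Utility Guarantee for uniform error).** Suppose $0<s\le1$ and $n\epsilon\to\infty$. Algorithm 2 satisfies
$$\sup_{f\in\mathcal H(s,L)}\mathbb E\|\hat f-f\|_\infty\le(1+o(1))a_n .$$
Conversely, if $\delta=0$ or $\delta$ decays faster than every power of $n$, then this supremum is at least $(1-o(1))a_n$ for every $(\epsilon,\delta)$-DP estimator.

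**Proposition 2.** Equation (2) is equivalent to
$$\frac{n\beta_{s,d}}{2BL^{d/s}}\Big[a^{2+d/s}-(a-B\epsilon_0)_+^{2+d/s}\Big]=\frac ds\log\frac1a.\tag{4}$$
Let $a_n^0$ be its solution for $\epsilon_0=\infty$, and suppose $n\epsilon\to\infty$.

1. If $B\epsilon_0\ge a_n^0$, then $a_n=a_n^0$.
2. If $\limsup B\epsilon_0/a_n^0<1$, then $\liminf a_n/a_n^0>1$.
3. If $\epsilon=o(a_n^0)$, then $a_n$ is given by Table 1 with $\epsilon_0$ in place of $\epsilon$.

**Remark 1.** The weights $w_z$ are Korostelev's kernel, clipped at height $\epsilon_0$. Privacy is free until the clipping begins. As $\epsilon$ decreases further, the kernel flattens toward the indicator of a ball.

**Remark 2.** The deletion versions of Theorems 1, 2 and 4 also hold when adjacency means adding or removing a record. The algorithms use $n$ only as a public parameter. Conversely, any mechanism that is private in that sense becomes private under deletion by discarding null records.

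## 4 Numerical Comparison

We compare the optimal filter with two familiar ones in the regime of Table 1. The figures are evaluations of the risk formula (6) below, not simulations.

The projection estimator uses $m_k=\mathbf 1\{|k|\le K\}$. This replaces $\gamma_{s,d}$ by $v_d$, and multiplies the optimized risk by $(1+d/s)^{2s/(s+d)}$.

**Table 2.** Risk of the best projection filter divided by the minimax risk.

| | $s=1$ | $s=2$ | $s=3$ |
|---|---|---|---|
| $d=1$ | 2.00 | 1.72 | 1.54 |
| $d=2$ | 2.08 | 2.00 | 1.85 |
| $d=3$ | 2.00 | 2.08 | 2.00 |

For $d=s=1$, Algorithm 1 can also be run with the summable Laplacian filter $m_k=1/(1+\sigma k^2)$. As $\sigma\to0$, its worst-case squared bias is asymptotic to $R^2\sigma/4$, and its trace to $\pi/\sqrt\sigma$. The best $\sigma$ gives risk $\pi R/(n\sqrt{2\rho})$, which is $\pi/2$ times the minimax risk.

## 5 Conclusions

We determined the private analogues of Pinsker's and Korostelev's constants. In both settings, linearly smoothed noise is asymptotically optimal among all private algorithms. Our results do not give the squared-error constant under pure DP, or the uniform-norm constant for $s>1$. It would also be interesting to evaluate the program (1) in closed form beyond the case in Proposition 1.

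## Appendix A. Proof of the Main Theorems

### A.1 Privacy Guarantee

**Lemma 1** ([8, 4]). Adding $\mathcal N(0,\nu^2\mathbf I)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $\Delta^2/(2\nu^2)$-zCDP. Adding independent Laplace noise of scale $\Delta/\epsilon$ to a statistic of $\ell_1$-sensitivity $\Delta$ is $(\epsilon,0)$-DP. Post-processing preserves each guarantee in Definition 1.

*Proof of Theorem 1.* Under deletion, the statistic perturbed by Algorithm 1 has squared sensitivity $n^{-2}\sum m_k\varphi_k(x)^2=\Gamma(m)/n^2$.

Under replacement, let $\mu$ be optimal in (1). Then $c_k>0$ whenever $m_k>0$. Otherwise, mixing in a weight $\eta$ of the uniform measure would gain order $\sqrt\eta$ and lose only $O(\eta)$. The derivative of the objective toward the point mass at $t$ is nonpositive, so
$$\sum_k\frac{m_k}{c_k}\big(2-2\cos(2\pi k\cdot t)\big)\le\sum_km_kc_k=\Gamma(m).\tag{5}$$
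Pairing $k$ with $-k$ shows that the left side equals $\sum_k\frac{m_k}{c_k}(\varphi_k(x)-\varphi_k(x+t))^2$. The squared sensitivity is therefore again at most $\Gamma(m)/n^2$.

The histogram in Algorithm 2 has $\ell_1$-sensitivity $\epsilon/\epsilon_0$. Lemma 1 now gives both claims. ∎

### A.2 Utility Guarantee – Squared Error

Since $\operatorname{Var}\bar\theta_k+\operatorname{Var}\bar\theta_{-k}\le2/n$, the risk of Algorithm 1 is at most
$$r(m,f):=\sum_k(1-m_k)^2\theta_k^2+\frac{\beta(m)}n+\frac{\Gamma(m)^2}{2\rho n^2}.\tag{6}$$
Pinsker's filter satisfies $1-m_k\le(|k|/K)^s$. This proves the upper bound in Theorem 2.

For the lower bound, by passing to subsequences, it suffices to treat two cases.

- If $\rho\to0$, set $b=1/(2\rho n^2)$.
- If $\rho$ is bounded away from zero, set $b=0$.

Let $V$ be the minimum in (3) with $b$ in place of $1/(2\rho n^2)$. In the second case the minimizer has $K^d=o(n)$, so the omitted term is $O(K^{2d}/n^2)=o(K^d/n)$. Thus $V\sim V_n$ and $V\to0$ in both cases.

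Fix a small $\eta\in(0,1/4)$. We first find the variances of a least favorable prior.

**Lemma 2.** There are $K\to\infty$ and weights $c_k\in[\sqrt{2\eta},2]$ with the following properties. The weights equal $1$ under deletion and have the form $c_k(\mu)$ under replacement. On $\mathcal K=\{k:\eta K\le|k|\le(1-\eta)K\}$ there are numbers $\tau_k>0$ such that, for large $n$,
$$\sum_{\mathcal K}|k|^{2s}\tau_k\le R^2,\qquad\tau_k\le C_\eta K^{-2s-d},\qquad\sum_{\mathcal K}\tau_k\le C_\eta V.\tag{7}$$
Moreover, for every $D\in\mathbb R^{\mathcal K}$,
$$\sum_{\mathcal K}\Big(\tau_k(1-D_k)^2+\frac{D_k^2}n\Big)+b\Big(\sum_{\mathcal K}c_kD_k\Big)^2\ge(1-C\sqrt\eta)V.\tag{8}$$

*Proof.* For $\kappa>0$, put $m_k=(1-\kappa|k|^s)_+$ and
$$\Phi(\kappa,c)=R^2\kappa^2+\frac1n\sum m_k^2+b\Big(\sum c_km_k\Big)^2 .$$
This function is convex in $\kappa$ and tends to infinity at both ends of $(0,\infty)$.

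Under replacement, $\Phi(\kappa,c(\mu))$ is weakly continuous in $\mu$. It is also concave in $\mu$, because each $c_k(\mu)c_l(\mu)$ is a geometric mean of linear functions. By Sion's minimax theorem, some $\mu$ has $\min_\kappa\Phi(\kappa,c(\mu))=V$. Replace $\mu$ by $(1-\eta)\mu+\eta\,\mathrm{Unif}$. Then $2\eta\le c_k^2\le4$ and
$$(1-\eta)V\le\min_\kappa\Phi(\kappa,c)\le V.\tag{9}$$
Under deletion, (9) holds with $c_k=1$.

Let $\kappa=K^{-s}$ be a minimizer. Since $R^2\kappa^2\le V$, we have $K\to\infty$. Put
$$G=\sum c_km_k,\qquad p_k=\frac{m_k}n+bGc_k .$$
The two one-sided derivatives of $\Phi$ at $\kappa$ give
$$\sum_{|k|<K}(1-m_k)p_k\le R^2K^{-2s}\le\sum_{|k|\le K}(1-m_k)p_k .\tag{10}$$

We have $c\sqrt\eta K^d\le G\le CK^d$. By (9), also $K^d/n\le CV$ and $bG^2\le V$. Hence
$$p_k\le C\eta^{-1/2}VK^{-d}.\tag{11}$$
The left side of (10) is at least $c_\eta(K^d/n+bG^2)$, so (9) gives $V\le C_\eta K^{-2s}$. Define $\tau_k=p_k/(1-m_k)$. Since $1-m_k=(|k|/K)^s\ge\eta^s$ on $\mathcal K$, the bounds (7) follow from (10) and (11).

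To prove (8), use $bx^2\ge2bGx-bG^2$ with $x=\sum c_kD_k$, and minimize over each $D_k$ separately. The minimum is at $D_k=m_k$, because $\tau_k(1-m_k)=p_k$. The left side of (8) is therefore at least
$$\sum_{\mathcal K}\Big[(1-m_k)p_k+\frac{m_k^2}n+2bGc_km_k\Big]-bG^2 .$$
If the sum ran over all $0<|k|\le K$, this would be at least $\Phi(\kappa,c)\ge(1-\eta)V$ by (10). At most $C\eta K^d$ terms are missing, and each is at most $2p_k$. By (11), they total at most $C\sqrt\eta V$. ∎

For $\theta\in\mathbb R^{\mathcal K}$, write $f_\theta=1+\sum_{\mathcal K}\theta_k\varphi_k$.

**Lemma 3.** There is a compactly supported Lipschitz prior density $\pi$ on $\mathbb R^{\mathcal K}$ such that:

1. $f_\theta\in\mathcal W(s,R)$ and $f_\theta\ge1-\eta$ on the support of $\pi$;
2. $\mathbb E(\partial_k\log\pi)^2\le(1+o(1))(1-2\eta)^{-2}/\tau_k$, uniformly in $k$;
3. $\mathbb E\langle u,\theta\rangle^4\le4\big(\sum u_k^2\tau_k\big)^2$ for all $u$, when $n$ is large.

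*Proof.* Let $\pi_0=\bigotimes_k\mathcal N(0,(1-2\eta)^2\tau_k)$, and define the norm
$$\|\theta\|_*=\max\Big\{R^{-1}\Big(\sum|k|^{2s}\theta_k^2\Big)^{1/2},\ \eta^{-1}\|f_\theta-1\|_\infty\Big\}.$$

We claim that $\pi_0(\|\theta\|_*\le1-\eta)\to1$. By (7), the quadratic form has mean at most $(1-2\eta)^2R^2$ and variance $O_\eta(K^{-d})$, so Chebyshev's inequality handles the first term. For the second, Bernstein's inequality for trigonometric polynomials bounds $\|f_\theta-1\|_\infty$ by twice the maximum over a grid of $O(K^d)$ points. Each grid value is Gaussian with variance $O_\eta(K^{-2s})$, so this maximum tends to zero in probability.

Now set $\psi(\theta)=\min\{1,(1-\|\theta\|_*)_+/\eta\}$ and $\pi=\psi^2\pi_0/Z$. The normalizer $Z$ tends to $1$. Property 1 holds because $\|\theta\|_*\le1$ on the support, and property 3 because $\pi\le\pi_0/Z$. Since $|\partial_k\psi|\le C_\eta K^s$,
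$$\|\partial_k\log\pi\|_{L^2(\pi)}\le Z^{-1/2}\Big(\frac1{(1-2\eta)\sqrt{\tau_k}}+C_\eta K^s\Big).$$
By (7), $K^s\sqrt{\tau_k}\to0$ uniformly in $k$, which gives property 2. ∎

Draw $\theta\sim\pi$, then draw $X$ from $f_\theta$, and consider any $(2,2\rho)$-RDP estimator. We make two reductions, which preserve privacy and do not increase the Bayes risk. First, permute the records at random before running the estimator. Second, replace its output by the posterior mean $\hat\theta$ of $\theta$ given that output.

For a dataset $S$, let $\mathbb E_S$ denote expectation over the mechanism run on $S$. The function $\mathbf g(S)=\mathbb E_S\hat\theta$ is bounded and symmetric in the records. The Bayes risk equals
$$\mathbb E\|\mathbf g(X)-\theta\|_2^2+W,\qquad\text{where }W=\mathbb E\|\hat\theta-\mathbf g(X)\|_2^2 .\tag{12}$$
Define the *effective filter* of the mechanism by
$$D_k=\mathbb E_\pi\,\partial_{\theta_k}\mathbb E[\mathbf g_k(X)\mid\theta]=n\int\varphi_k(x)\,\mathbb E\,\mathbf g_k(x,X_2,\dots,X_n)\,dx .\tag{13}$$
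The next lemma says that every private mechanism must add noise in proportion to the weighted trace of its effective filter.

**Lemma 4.** $W\ge(1-o(1))\,b\big(\sum_{\mathcal K}c_kD_k\big)^2-o(V)$.

*Proof.* The case $b=0$ is trivial, so assume $\rho\to0$. Put $\chi=e^{2\rho}-1\sim2\rho$. The $\chi^2$-divergence between the outputs on adjacent $S,S'$ is at most $\chi$. By Cauchy–Schwarz, every bounded function $U$ of the output satisfies
$$|\mathbb E_SU-\mathbb E_{S'}U|^2\le\chi\,\mathbb E_{S'}U^2 .\tag{14}$$

Independently of everything else, draw $x$ uniformly from $\mathbb T^d$. Under deletion let $y=\perp$. Under replacement let $y=x+t$ with $t\sim\mu$. Put
$$u_k=\frac{\varphi_k(x)-\varphi_k(y)}{c_k},\qquad S_x=(x,X_2,\dots,X_n),\qquad S_y=(y,X_2,\dots,X_n).$$
For every bounded function $F$,
$$\mathbb E\big[u_k(F(x)-F(y))\big]=c_k\int\varphi_kF .$$
Under deletion, this follows from $\int\varphi_k=0$. Under replacement, it follows from $\varphi_k(x+t)+\varphi_k(x-t)=2\cos(2\pi k\cdot t)\varphi_k(x)$. Taking $F=\varphi_l$, and then $F(x)=\mathbb E\,\mathbf g_k(x,X_2,\dots,X_n)$, gives
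$$\mathbb E\,uu^\top=\mathbf I,\qquad\mathbb E\langle u,\mathbf g(S_x)-\mathbf g(S_y)\rangle=\frac1n\sum_{\mathcal K}c_kD_k.\tag{15}$$

Condition on $X,x,y$, and view $U=\langle u,\hat\theta-\mathbf g(X)\rangle$ as a function of the output $\hat\theta$. The dataset $S_y$ is adjacent to both $S_x$ and $X$. Applying (14) to $U$ and then to $U^2$ yields
$$\langle u,\mathbf g(S_x)-\mathbf g(S_y)\rangle^2\le\chi\,\mathbb E_{S_y}U^2\le\chi\Big(\mathbb E_XU^2+\sqrt{\chi\,\mathbb E_XU^4}\Big).$$

Now average over $X,x,y$. The run on $X$ is independent of $u$, so (15) gives $\mathbb E\,\mathbb E_XU^2=W$. Conditional Jensen's inequality, used twice, gives
$$\mathbb E\,\mathbb E_XU^4\le16\,\mathbb E\langle u,\hat\theta\rangle^4\le16\,\mathbb E\langle u,\theta\rangle^4\le C_\eta V^2 .$$
The last step uses $|u_k|\le C_\eta$, Lemma 3 and (7). Combining these bounds with (15), we obtain
$$n^{-2}\Big(\sum_{\mathcal K}c_kD_k\Big)^2\le\chi\big(W+C_\eta\sqrt\chi\,V\big).$$
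This is the claim. ∎

*Proof of the lower bound in Theorem 2.* Let $T_k=\sum_i\varphi_k(X_i)/f_\theta(X_i)$. Given $\theta$, this variable has mean zero and variance at most $n/(1-\eta)$. It is therefore orthogonal to $\partial_k\log\pi(\theta)$. By (13) and integration by parts, respectively,
$$\mathbb E\big[(\mathbf g_k(X)-\theta_k)T_k\big]=D_k,\qquad\mathbb E\big[(\mathbf g_k(X)-\theta_k)\,\partial_k\log\pi\big]=1-D_k .$$
Bessel's inequality and Lemma 3 imply, for large $n$,
$$\mathbb E(\mathbf g_k(X)-\theta_k)^2\ge(1-C\eta)\Big(\tau_k(1-D_k)^2+\frac{D_k^2}n\Big).$$
Insert this bound and Lemma 4 into (12), and apply (8). The Bayes risk is at least $(1-C\sqrt\eta-o(1))V$. The prior is supported in $\mathcal W(s,R)$ and $\eta$ is arbitrary, so the theorem follows. ∎

### A.3 Utility Guarantee – Unknown Smoothness

*Proof of Theorem 3.* Let $\ell=\lceil\log n\rceil$, and assume that $n$ is large.

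**Candidates.** Let $\mathcal F$ consist of the filters $m^{s',K'}$ for which $s'\in\{1/\ell,2/\ell,\dots,\ell\}$ and $K'$ is a power of $1+1/\ell$ with $\ell^{30}\le K'^d\le n$. There are $O(\ell^4)$ of them.

Fix $s$ and $R$. Since $V_n$ decays polynomially, the minimizer in (3) satisfies $n^{c'}\le K^d=o(n)$ for some $c'>0$. Round $s$ and $K$ upward to the grid. This increases the filter coordinatewise, and the total increase is $o(K^d)$. Both $\beta$ and $\Gamma$ are $2$-Lipschitz in the $\ell_1$-norm and of order $K^d$ at this filter. Hence
$$\sup_{f\in\mathcal W(s,R)}\min_{m\in\mathcal F}r(m,f)\le(1+o(1))V_n .\tag{16}$$

**Estimator.** Reserve $\ell^2$ pairs of disjoint groups, each group containing $n_0=\lfloor n/\ell^3\rfloor$ records. Each group releases its empirical coefficients for $|k|^d\le n$, with independent Gaussian noise of variance
$$\nu_k^2=\frac{C_0\,\ell\,|k|^d}{\rho n_0^2}.$$
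Since $\sum_{|k|^d\le n}|k|^{-d}=O(\ell)$, each release is $\rho$-zCDP for a suitable $C_0=C_0(d)$.

For $m,m'\in\mathcal F$, put $e_k=(1-m_k)^2-(1-m_k')^2$. A pair of releases $Y,Y'$ gives the unbiased estimate $T=\sum e_kY_kY_k'$ of $\sum e_k\theta_k^2$. Take the median of $T$ over the $\ell^2$ pairs, and add the known difference of the last two terms of (6). This gives an estimate $\hat\Delta(m,m')$ of $r(m,f)-r(m',f)$. Select
$$\hat m\in\arg\min_{m\in\mathcal F}\max_{m'\in\mathcal F}\hat\Delta(m,m'),$$
and run Algorithm 1 with $\hat m$ on the remaining $(1-o(1))n$ records. Conditionally on the earlier outputs, each record affects only one Gaussian release. The estimator is therefore $\rho$-zCDP.

**Accuracy.** Fix $m,m'$. Let $\bar r=\max\{r(m,f),r(m',f)\}$, and let $N\ge c\ell^{30}$ be the size of the larger support. On a constant fraction of that support, the corresponding filter is at least $1-2^{-1/\ell}\ge c/\ell$. Thus
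$$\bar r\ge c\,\ell^{-2}\Big(\frac Nn+\frac{N^2}{\rho n^2}\Big).$$

Let $\Sigma$ be the covariance of one release on these $N$ frequencies. Bessel's inequality gives $\sum_l(\int\varphi_k\varphi_lf)^2\le2\|f\|_2^2\le2(1+R^2)$. Consequently,
$$\|\Sigma\|_F\le C\sqrt N\Big(\frac1{n_0}+\frac{\ell N}{\rho n_0^2}\Big)\le\frac{C\ell^9\bar r}{\sqrt N}\le C\ell^{-6}\bar r .$$
Since $|e_k|\le1$ and $\sum e_k^2\theta_k^2\le2\bar r$, we obtain
$$\operatorname{Var}T\le4\bar r\|\Sigma\|_F+\|\Sigma\|_F^2\le C\ell^{-6}\bar r^2 .$$
Apply Chebyshev's inequality to each $T$, Hoeffding's inequality to the median, and a union bound over pairs of filters. With probability at least $1-e^{-c\ell^2}$, every $\hat\Delta(m,m')$ has error at most the corresponding $\bar r/\ell$.

On this event, let $m^*$ minimize $r(\cdot,f)$ over $\mathcal F$, with value $r^*$. Then
$$(1-1/\ell)\,r(\hat m,f)-r^*\le\hat\Delta(\hat m,m^*)\le\max_{m'}\hat\Delta(m^*,m')\le r^*/\ell .$$
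Hence $r(\hat m,f)\le(1+o(1))r^*$. Off this event, $r(\hat m,f)\le Cn^2$, which contributes $o(1/n)=o(V_n)$ in expectation.

The last sample is independent of $\hat m$, so the conditional risk of the output is at most $(1+o(1))r(\hat m,f)$. Inequality (16) completes the proof. ∎

### A.4 Utility Guarantee – Uniform Error

Write $a=a_n$ and $g(x)=(a-L|x|^s)_+$. Since $n\epsilon\to\infty$, equation (2) gives $a\to0$ and $\Lambda\to\infty$. Since $H(u)\le u^2/(2B)$, it also gives $\Lambda=O(\log n)$. By definition, $h^{-d}=L^{d/s}e^\Lambda$. With $w=\min(u/B,\epsilon_0)$, we have the two identities
$$H(u)=wu-\frac{Bw^2}2=\frac{Bw^2}2+\epsilon_0(u-Bw).\tag{17}$$

*Proof of the upper bound in Theorem 4.* We have $\zeta=o(a)$ and $\log\omega^{-d}\sim\Lambda$, and only $O(\sqrt\Lambda)$ weights are nonzero. Put
$$A=n\omega^d\sum_zw_z,\qquad A'=n\omega^d\sum_zw_zg_z .$$
Since $g_z\ge g$ on $C_z$, equations (2) and (17) give
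$$A'-\frac{nB\omega^d}2\sum_zw_z^2=n\omega^d\sum_zH(g_z)\ge\Lambda .\tag{18}$$
In particular, $\Lambda\le A'\le(a+\zeta)A$.

If $x\in C_{z'}$, $y\in C_{z'+z}$ and $w_z>0$, then $|f(x)-f(y)|\le L|z|^s+\zeta=a+2\zeta-g_z$. Averaging gives
$$\|\mathbb E\hat f-f\|_\infty\le a+2\zeta-A'/A .\tag{19}$$

Let $\xi_{z'}=\sum_zw_z(Y_{z'+z}-\mathbb EY_{z'+z})$, and fix $t\in(0,1)$. Each record contributes to $\xi_{z'}$ a centered copy of a variable in $[0,\max w_z]$ whose second moment is at most $B\omega^d\sum w_z^2$. Since $\max w_z\to0$, eventually $te^{\max w_z}\le1$. We use the inequality $e^v\le1+v+v^2e^{|v|}/2$ for these terms. Each Laplace term has moment generating function at most $1/(1-t^2)$ at $\pm t$, because $w_z\le\epsilon_0$. Therefore, by (18),
$$\log\mathbb Ee^{\pm t\xi_{z'}}\le\frac{t\,nB\omega^d}2\sum_zw_z^2+C\sqrt\Lambda\,\log\frac1{1-t^2}\le t(A'-\Lambda)+o(\Lambda).$$
Summing the moment generating functions over the cells and the two signs gives
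$$\mathbb E\max_{z'}|\xi_{z'}|\le A'+\big(1/t-1+o(1)\big)\Lambda .$$
Divide by $A$ and add (19). The terms $A'/A$ cancel, so the risk is at most $(1/t+o(1))a$. Now let $t\uparrow1$. ∎

The lower bound uses a change of measure that pays for one part of a perturbation by sampling and for the rest by privacy. Write $P_f$ for the law of the output when the data are drawn from $f$.

**Lemma 5.** Let $f,\tilde f,f'$ be densities such that $\tilde f$ and $f'$ vanish on the same set. Let $(X_i,\tilde X_i)$, $i\le n$, be independent maximal couplings of $f$ and $\tilde f$, and put
$$\Xi=\sum_{i=1}^n\Big(\log\frac{\tilde f}{f'}(\tilde X_i)+2\epsilon_0\mathbf 1\{X_i\ne\tilde X_i\}\Big).$$
For any $(\epsilon,\delta)$-DP mechanism, any event $E$ and any $\lambda$,
$$P_{f'}(E)\ge e^{-\lambda}\big(P_f(E)-\mathbb P(\Xi>\lambda)\big)-2n\delta .$$

*Proof.* Replacing a record takes one adjacency step under replacement and two under deletion. So if $X$ and $\tilde X$ differ in $j$ positions, then
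$$\mathbb P[\mathcal M(\tilde X)\in E\mid\tilde X]\ge e^{-2\epsilon_0j}\,\mathbb P[\mathcal M(X)\in E\mid X]-2n\delta .$$
Multiply by $\prod_i(f'/\tilde f)(\tilde X_i)$, which has mean one, and take expectations. Finally, bound $e^{-\Xi}$ below by $e^{-\lambda}\mathbf 1\{\Xi\le\lambda\}$. ∎

*Proof of the lower bound in Theorem 4.* Fix $\eta\in(0,1/2)$ and put $q=\lceil4/\eta\rceil$ and $Q=2q+1$.

**The family.** Let $f_0$ be $\min\{(B-L|x|^s)_+,(1-\eta)B\}$ plus the nonnegative constant that restores unit mass. Then $f_0\in\mathcal H(s,L)$. On a ball about the origin of some fixed radius $r_0<1/4$, it equals a constant $B'\ge(1-\eta)B$.

In the concentric ball of radius $r_0/4$, choose an even number $N\ge c_\eta e^\Lambda$ of points $x_i$ at mutual distance at least $(2+2^{1/s})h$. Let $\mathcal U$ be the set of $u\in\{-1,-1+1/q,\dots,1\}^N$ with $\sum u_i=0$, and define
$$f_u=f_0+(1-\eta)\sum_iu_i\,g(\cdot-x_i).$$

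For large $n$, each $f_u$ is a density in $\mathcal H(s,L)$. Indeed, the separation makes the sum of bumps $L$-Hölder. This settles pairs of points in the ball of radius $r_0$, and pairs outside all bumps are immediate. If $x$ lies in a bump and $y$ lies outside the ball, then, since $a\to0$,
$$|f_u(x)-f_u(y)|\le a+L(|x-y|-r_0/2)^s\le L|x-y|^s .$$

Call $u$ *typical* if each of the $Q$ values occurs at least $N/(2Q)$ times. A fraction $1-o(1)$ of $\mathcal U$ is typical. To see this, note that independent uniform coordinates sum to zero with probability at least $1/(QN)$, by symmetry and Cauchy–Schwarz applied to the two halves. They are atypical with probability exponentially small in $N$.

**Moves.** A *move* from $u$ consists of:

- an integer $j\in[-q,q-1]$;
- a set $I$ of $q-j$ indices at which $u_i=(j+1)/q$;
- a set $J$ of $q+j+1$ indices at which $u_i=j/q$.

Its *target* $u'$ equals $-1$ on $I$, equals $+1$ on $J$, and agrees with $u$ elsewhere. Coordinates in $I$ fall by $|J|/q$, and those in $J$ rise by $|I|/q$. Hence $u'\in\mathcal U$. Since $|I|+|J|=Q$ and $|I||J|\le q(q+1)$,
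$$\sum_i|u_i-u_i'|\le Q(1+1/q),\qquad\sum_i(u_i-u_i')^2\le Q(1+1/q).\tag{20}$$

Put $g^\flat=\min(g,B\epsilon_0)$. Apply Lemma 5 with $f=f_u$, $f'=f_{u'}$ and the density
$$\tilde f=f_{u'}+(1-\eta)\sum_i(u_i-u_i')\,g^\flat(\cdot-x_i).$$
Wherever these three densities differ, all of them equal $B'+O(a)$. Using (20), $B'\ge(1-\eta)B$ and (17), we get
$$\begin{aligned}\mathbb E\,\Xi&=n\,\mathrm{KL}(\tilde f\|f')+n\epsilon_0\|f-\tilde f\|_1\\&\le(1+o(1))(1-\eta)\,Q(1+1/q)\;n\int\Big(\frac{(g^\flat)^2}{2B}+\epsilon_0(g-g^\flat)\Big)\\&\le\big(1-3\eta/4+o(1)\big)Q\Lambda .\end{aligned}$$
Also,
$$\operatorname{Var}\Xi\le2n\int\tilde f\log^2(\tilde f/f')+4n\epsilon_0^2\|f-\tilde f\|_1\le C_\eta\Lambda,$$
because either $f=\tilde f$ or $\epsilon_0\le a/B$. Take $\lambda=(1-\eta/2)Q\Lambda$. Then $n\delta e^\lambda\to0$, and Chebyshev's inequality gives, uniformly over moves and events,
$$P_{f_{u'}}(E)\ge e^{-\lambda}\big(P_{f_u}(E)-o(1)\big).\tag{21}$$

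**Counting.** Give index $i$ the label $+1$ if $\hat f(x_i)\ge B'$, and the label $-1$ otherwise. Say that the labels *fit* $u$ if they equal $u_i$ wherever $|u_i|=1$. They fit $u$ whenever $\|\hat f-f_u\|_\infty<(1-\eta)a$. Let $\bar p$ be the probability under $P_{f_u}$ that the labels fit $u$, averaged over $\mathcal U$. It suffices to prove that $\bar p\to0$.

For a move from $u$, let $E_{u,I,J}$ be the event that the labels fit $u$, equal $+1$ on $I$, and equal $-1$ on $J$.

Suppose that $u$ is typical and the labels fit $u$. All labels at level $-1$ are negative, and all labels at level $+1$ are positive. So for some $j$, at least half the labels at level $j/q$ are negative, and at least half at level $(j+1)/q$ are positive. Thus at least $c_\eta N^Q$ of the events $E_{u,I,J}$ occur. Each $u$ has at most $2qN^Q$ moves, so summing (21) yields
$$\sum_{u,I,J}P_{f_{u'}}(E_{u,I,J})\ge e^{-\lambda}|\mathcal U|N^Q\big(c_\eta\bar p-o(1)\big).$$

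On the other hand, events with the same target $u'$ are disjoint. Indeed, on $E_{u,I,J}$, the set $I$ consists exactly of the indices with $u_i'=-1$ and label $+1$. Likewise, $J$ consists exactly of the indices with $u_i'=+1$ and label $-1$. The size of $I$ then determines $j$, and hence $u$. The left side is therefore at most $|\mathcal U|$.

Since $e^{-\lambda}N^Q\ge c_\eta e^{\eta Q\Lambda/2}\to\infty$, we conclude that $\bar p\to0$. The worst-case risk is at least $(1-\eta-o(1))a$, and $\eta$ is arbitrary. ∎

## Appendix B. Calculations of the Constants

Integration in polar coordinates gives
$$\int_{\mathbb R^d}(1-|x|^s)_+\,dx=\gamma_{s,d},\qquad\int_{\mathbb R^d}(1-|x|^s)_+^2\,dx=\beta_{s,d}.$$

### B.1 Calculation of $V_n$

*Proof of Proposition 1.* Riemann sums give $\gamma(m^{s,K})\sim\gamma_{s,d}K^d$ and $\beta(m^{s,K})\sim\beta_{s,d}K^d$. The minimizers of both expressions tend to infinity, which proves the first claim.

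For any $z>0$,
$$\min_K\{R^2K^{-2s}+zK^{2d}\}=\frac{s+d}d\,R^{\frac{2d}{s+d}}\Big(\frac{dz}s\Big)^{\frac s{s+d}} .$$
Take $z=\gamma_{s,d}^2/(2\rho n^2)$. At the minimizer, the ratio of the sampling term to the privacy term is of order $(\rho^{2s+d}n^{2s})^{1/(2s+2d)}$. This tends to zero in the stated regime, which gives the entry in Table 1.

Finally, let $d=1$ and $s\le1$. The sequence $1,m_1,m_2,\dots$ is convex and eventually zero. Hence $1+\sum_km_k\cos(2\pi kt)$ is a nonnegative combination of Fejér kernels, and is nonnegative. By Cauchy–Schwarz,
$$\Big(\sum m_kc_k(\mu)\Big)^2\le\gamma(m)\sum m_kc_k(\mu)^2\le2\gamma(m)\big(\gamma(m)+1\big).$$
The uniform measure gives $2\gamma(m)^2$. Under replacement, therefore, $\Gamma(m)^2\sim2\gamma(m)^2$. ∎

### B.2 Calculation of $a_n$

*Proof of Proposition 2.* We have $\int(a-L|x|^s)_+^2dx=\beta_{s,d}L^{-d/s}a_+^{2+d/s}$. Applying this at $a$ and at $a-B\epsilon_0$ gives (4). Claim 1 follows, as does the inequality $a_n\ge a_n^0$.

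For claim 2, suppose that $a_n/a_n^0\to1$ along a subsequence. Dividing (4) by its non-private version gives $(1-B\epsilon_0/a_n)_+\to0$, contrary to the hypothesis.

For claim 3, we have $\epsilon_0=o(a_n)$. Expanding (4) to first order gives
$$n\epsilon_0\,\gamma_{s,d}\,L^{-d/s}a_n^{1+d/s}\sim\frac ds\log\frac1{a_n}.$$
Taking logarithms shows that $\log(1/a_n)\sim\frac s{s+d}\log(n\epsilon_0)$. Substituting this back yields the formula in Table 1. ∎
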